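# Multiplier Ratchets for Persistent Safety in Stochastic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic environment, persistent safety asks that the risk of a future violation stay bounded after every history. Reachability-based methods pursue this goal by weighting reward against cost according to the risk at the current state. We show that the right weight is a running maximum over the past. Every finite discounted or terminating Markov decision process has an index on its states such that an optimal persistently safe policy uses the largest index visited so far as its Lagrange multiplier. This policy is optimal among all history-dependent policies, has no more memory states than the environment has states, and can be computed exactly in polynomial time. In finite-horizon problems it can be learned at the sample rate of unconstrained reinforcement learning. In contrast, for every continuous weighting whose direction varies with the current risk, finding an approximate rest point of the policy update is PPAD-hard. We also show that the memory is necessary, and that a second persistent constraint makes the exact problem #P-hard.

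## 1 Introduction

A safe agent should keep its risk low for as long as it operates. The constrained Markov decision process (CMDP) [1] only bounds expected cost at the start of an episode. An optimal CMDP policy can therefore behave recklessly in any situation that was sufficiently unlikely at the start.

Hamilton-Jacobi (HJ) reachability gives a stronger guarantee for deterministic systems. One finds the feasible set, from which violations can be avoided forever, and maximizes reward inside it [2, 3]. Ganai et al. [4] carry this idea to stochastic systems with RESPO. Their method estimates the probability of a future violation and uses it, state by state, to interpolate between seeking reward and reducing cost. Their analysis is asymptotic and local. It leaves open what an optimal persistently safe policy looks like when feasibility is a probability, and whether one can be found efficiently.

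We answer both questions for finite systems. The contributions are:

- **An exact solution.** An optimal policy carries a multiplier that rises at certain states and never falls. We call it a *ratchet* and compute it in polynomial time for every discount factor (Theorem 2, the main result). The method extends to re-entry after violations and to any number of soft constraints (Theorem 3).
- **A sample bound.** In finite-horizon problems, constraining every history costs at most logarithmic factors over unconstrained learning (Theorem 4).
- **A barrier for current-state weighting.** Rest points of RESPO's update, and of every update of the same kind, are PPAD-hard to approximate (Theorem 1).
- **Limits.** Linear memory is necessary, and two persistent constraints are #P-hard (Propositions 1 and 2).

## 2 Related Work

### 2.1 Constrained Reinforcement Learning

Haviv [5] observed that CMDP solutions can violate Bellman's principle and considered constraints that are imposed again along the trajectory. Lee et al. [6] showed that learning with state-wise probability constraints can oscillate. Feasible Actor-Critic [7] learns a multiplier that depends on the current state. Another approach adds a continuous risk budget to the state [8, 9, 10]. Our memory takes finitely many values and involves no discretization.

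The closest algorithmic work is on *planning with participation constraints*, where a second party's continuation utility must stay nonnegative. This is our constraint in different language. Zhang, Cheng and Conitzer [11] solve it exactly in polynomial time for finite horizons, and to additive accuracy $\varepsilon$ for discounted problems. Polynomial-time solvability of the acyclic case is thus theirs. Theorem 2 gives exact solutions in the presence of cycles, with no polynomial dependence on the effective horizon. To our knowledge this is new.

Multipliers that only increase are classical in the economics of limited commitment [12, 13, 14]. Our order of computation resembles the largest-index-first algorithm for Gittins indices [15].

### 2.2 Hamilton-Jacobi Reachability Analysis

Dynamic programming for stochastic reachability was developed in [16]. Safety with probability one can be learned separately from reward [17]. Our main interest is positive risk, where that separation fails. Rao et al. [18] study a coupled fixed point between a policy and its safety critic, and note that their analysis does not make it a contraction. Theorem 1 gives a complexity barrier for couplings of RESPO's type. Its proof adapts the hardness of stationary equilibria in turn-based games [19, 20] and uses the Pure-Circuit problem [21].

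## 3 Preliminaries

### 3.1 Markov Decision Processes

An MDP has $n$ states $\mathcal S$, finitely many actions $\mathcal A$, a reward $r(s,a)$, a cost $c(s,a)$ and a substochastic kernel $P$. Missing probability ends the episode. We assume the MDP is *transient*: the episode ends almost surely under every deterministic stationary policy. Discounted problems are covered by multiplying the kernel by $\gamma$, and finite-horizon problems by including time in the state.

Policies may randomize and depend on the history. For a history $\tau=(s_0,a_0,\dots,s_t)$, let $V^\pi(\tau)$ and $V_c^\pi(\tau)$ be the conditional expected total reward and cost from time $t$ on. Write $Q^\pi,Q_c^\pi$ for action values, and put $V_c^*(s)=\min_\pi V_c^\pi(s)$.

We use the following standard facts about transient MDPs [22]. Expected episode length is bounded uniformly over policies. The optimal value is the unique solution of the Bellman equation and, for maximization, the least solution of the Bellman inequalities. A stationary policy is optimal at all states exactly when it uses only actions attaining the Bellman optimum.

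### 3.2 Reachability Estimation

Let $\mathcal S_v$ be the violation set. The *reachability estimation function* (REF) $\phi^\pi$ of [4] is the probability of visiting $\mathcal S_v$ during the rest of the episode. If violation states have cost one and end the episode, and all other costs are zero, then $\phi^\pi=V_c^\pi$. With discounting, this is the discounted REF that RESPO learns. Section 5.4 treats episodes that continue after a violation.

## 4 Stochastic Reachability Constraints

### 4.1 Persistent Safety for Stochastic Systems

**Definition 1.** Let $\theta:\mathcal S\to\mathbb R$ satisfy $\theta\ge V_c^*$. A policy is *$\theta$-safe from $s$* if $V_c^\pi(\tau)\le\theta(s_t)$ for every history $\tau=(s,\dots,s_t)$ of positive probability. The problem is
$$
\mathrm{OPT}(s)=\sup\{V^\pi(s):\pi\text{ is $\theta$-safe from }s\}.
$$

The main example is $\theta=\max\{\chi,V_c^*\}$ for a tolerance $\chi$. The agent must keep its risk at most $\chi$ wherever that is possible, and must be as safe as possible elsewhere. For nonnegative costs and $\chi=0$, this gives the two regimes of [4]: maximize reward without violations on the feasible set, and minimize cumulative violation outside it. For $\chi>0$ it is our formalization of the same goal, and it differs from their weighted objective.

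### 4.2 Comparison with RESPO

At a state with estimated REF $p$, RESPO's actor improves the score
$$
(1-p)\,Q-\big(\lambda(1-p)+p\big)\,Q_c .
$$
More generally, a *gate* is a pair of functions $\alpha,\beta:[0,1]\to[0,\infty)$ that are never both zero.

**Definition 2.** A stationary policy $\pi$ is an *$\varepsilon$-rest point* if, for all $(s,a)$ and with $p=\phi^\pi(s)$,
$$
\alpha(p)\big(Q^\pi(s,a)-V^\pi(s)\big)-\beta(p)\big(Q_c^\pi(s,a)-V_c^\pi(s)\big)\le\varepsilon .
$$
A gate is *responsive* if it is continuous near two points $p_1,p_2\in(0,1)$ at which the vectors $(\alpha,\beta)$ are linearly independent.

RESPO's gate is responsive for every finite $\lambda$. So is a hard switch from reward to safety at a risk level in $(0,1)$. A continuous gate that is not responsive has constant direction, so solving one ordinary MDP gives a rest point.

**Theorem 1.** *Fix a responsive gate and a rational $\gamma\in(\max\{p_1,p_2\},1)$. There is a constant $\varepsilon>0$ such that finding an $\varepsilon$-rest point is PPAD-hard in $\gamma$-discounted MDPs with two actions, rewards in $[0,1]$ and $V_c^\pi=\phi^\pi$. The same holds if the gate is evaluated at the optimal REF.*

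Unless PPAD problems can be solved in polynomial time, no choice of learning rates or time scales can therefore guarantee reaching a rest point in polynomial time. The statement concerns a fixed multiplier cap. It does not address asymptotic convergence, or caps chosen large for each instance. All proofs are in the appendix.

## 5 Multiplier Ratchets for Safe Reinforcement Learning

Risk taken at a state also counts against every earlier constraint on the trajectory. A policy must therefore remember something about the past. We show that one rank is enough.

**Definition 3.** A *ratchet* consists of stationary policies $\pi_1,\dots,\pi_K$ and a rank function $\mathrm{rk}:\mathcal S\to\{1,\dots,K\}$. At time $t$ its *level* is $k_t=\min_{u\le t}\mathrm{rk}(s_u)$, and it plays $\pi_{k_t}(\cdot\mid s_t)$.

### 5.1 Stopped Models

Given a set $F$ of *frozen* states and numbers $\rho(f)$ for $f\in F$, the *stopped model* changes each $f\in F$ so that it pays reward $\rho(f)$, charges cost $\theta(f)$ and ends the episode. This model is transient. Write $R^\sigma,C^\sigma$ for the reward and cost values of a stationary policy $\sigma$ in it.

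Call $\sigma$ *admissible* if $C^\sigma\le\theta$ at all states. Call it *$\lambda$-optimal* if it maximizes $R-\lambda C$ at all states. Restricting to the $\lambda$-optimal actions and then minimizing or maximizing cost gives deterministic policies $\sigma_\lambda^-$ and $\sigma_\lambda^+$. Fix orders on states and actions, and use them to break all remaining ties.

**Lemma 1.** *The following hold in every stopped model.*

*(a) If $0\le\mu<\lambda$, $\sigma$ is $\lambda$-optimal and $\sigma'$ is $\mu$-optimal, then $C^\sigma\le C^{\sigma'}$ and $R^\sigma\le R^{\sigma'}$.*

*(b) Let $I$ be the set of $\lambda\ge0$ for which some $\lambda$-optimal policy is admissible. If $I$ is nonempty, then $I=[\lambda^*,\infty)$, and $2n$ linear programs determine $\lambda^*$. If $\lambda^*>0$, then $\sigma^+_{\lambda^*}$ is not admissible.*

*(c) Suppose deterministic policies $\sigma,\sigma'$ differ only at $x$, and $\sigma_q$ uses $\sigma'(x)$ there with probability $q$. Then*
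$$
(R,C)^{\sigma_q}=(1-t)(R,C)^\sigma+t\,(R,C)^{\sigma'},\qquad t=\frac{qe'}{(1-q)e+qe'},
$$
*where $e,e'>0$ are the probabilities of never returning to $x$ under $\sigma,\sigma'$.*

### 5.2 Overall Algorithm

The algorithm lowers the multiplier until some state is about to become unsafe. It freezes that state at its current values and continues.

**Algorithm 1.** Start with $F=\emptyset$. For $k=1,2,\dots$, work in the current stopped model.

1. Compute $\lambda_k=\min I$. If $\lambda_k=0$, set $\pi_k=\sigma_0^-$ and $K=k$, and stop.
2. Let the *hybrid* $\sigma^i$ follow $\sigma^+_{\lambda_k}$ on the first $i$ states and $\sigma^-_{\lambda_k}$ elsewhere. Find the least $i$ for which $\sigma^i$ is not admissible.
3. Interpolate from $\sigma^{i-1}$ to $\sigma^i$ as in Lemma 1(c). Let $\pi_k$ be the admissible interpolation with the largest $q$.
4. Let $f_k$ be the first state with $C^{\pi_k}(f_k)=\theta(f_k)<C^{\sigma^i}(f_k)$. Add it to $F$ with $\rho(f_k)=R^{\pi_k}(f_k)$.

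Return the ratchet with $\mathrm{rk}(f_k)=k$ and rank $K$ on all other states. The *index* of $s$ is $\Lambda(s)=\lambda_{\mathrm{rk}(s)}$.

### 5.3 Optimality Analysis

**Theorem 2.** *For every transient MDP and every $\theta\ge V_c^*$, Algorithm 1 stops with $\lambda_1\ge\dots\ge\lambda_K=0$. Its ratchet $\pi^*$ uses at most $n$ levels, each of which randomizes in at most one state. Moreover:*

*(i) From every state $s$, the policy $\pi^*$ is $\theta$-safe and $V^{\pi^*}(s)=\mathrm{OPT}(s)$.*

*(ii) After any history, the continuation of $\pi^*$ maximizes*
$$
V-\Big(\max_{u\le t}\Lambda(s_u)\Big)V_c
$$
*among all policies that are $\theta$-safe from $s_t$.*

*(iii) On rational input, the algorithm solves $O(n^2)$ linear programs and runs in time polynomial in the binary input length.*

Part (ii) identifies the correct gate. The HJ value function takes a maximum over future states, and the optimal multiplier takes a maximum over past states.

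### 5.4 Re-entry and Soft Constraints

Add a set $D$ of *reset states*, keeping the whole MDP transient. Count $V_c$ only until the next visit to $D$, and impose Definition 1 on histories ending in $\mathcal S$. Reward is still counted over the whole episode. Taking $D=\mathcal S_v$ and $c(s,a)=P(\mathcal S_v\mid s,a)$ gives the REF of an agent that continues after violations. A *soft constraint* bounds the expected total of a further cost from an initial distribution $d_0$.

**Theorem 3.** *With reset states and any number of soft constraints, one can in polynomial time either find an optimal $\theta$-safe policy from $d_0$ or report infeasibility. The policy is stationary on $D$, and draws a new ratchet whenever it starts in or re-enters $\mathcal S$.*

### 5.5 Sample Complexity

Suppose the states form $H$ layers, and each transition enters the next layer or ends the episode. Rewards and costs are known and nonnegative, and each sums to at most one along every possible trajectory. The kernel is unknown, but can be sampled at any state-action pair. Let $\theta=\max\{\chi,V_c^*\}$.

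**Theorem 4.** *There is an absolute constant $C_0$ with the following property. For $\varepsilon,\delta\in(0,1)$, draw*
$$
N=\Big\lceil \frac{C_0H}{\varepsilon^2}\log\frac{2n|\mathcal A|H}{\varepsilon\delta}\Big\rceil
$$
*transitions per state-action pair. Run Algorithm 1 on the empirical model with $\hat\theta=\max\{\chi,\hat V_c^*\}+\varepsilon/2$. With probability at least $1-\delta$, from every state $s$ of the true model, the output is $(\theta+\varepsilon)$-safe and has value at least $\mathrm{OPT}(s)-\varepsilon$.*

Up to logarithms, $H/\varepsilon^2$ samples per pair is the minimax rate without constraints under this normalization (see [23]). No safety margin is assumed, and the guarantee covers arbitrarily unlikely histories.

## 6 Limits of the Framework

Neither the memory nor the restriction to one persistent constraint can be removed from Theorem 2.

**Proposition 1.** *For each $n\ge4$ there is an $n$-state REF problem with $\chi=1/2$ and an initial distribution for which every optimal safe policy needs at least $n-2$ memory states. The optimum is positive, while every safe stationary policy earns zero.*

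**Proposition 2.** *With two costs, each constrained as in Definition 1, computing $\mathrm{OPT}$ exactly is #P-hard. This holds even for feasible acyclic MDPs with two actions.*

## 7 Discussion and Conclusion

Persistent probabilistic safety imposes infinitely many constraints, yet it has an exact solution built from at most $n$ stationary policies. The structural lesson for reachability-based learning is to condition the actor and critics on the strictest state encountered so far.

The results are for finite models in which reward and risk share a discount factor. We do not prove convergence of a neural or model-free implementation. We also leave open whether the rate in Theorem 4 holds for MDPs with cycles.

## References

[1] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

[2] J. Fisac, N. Lugovoy, V. Rubies-Royo, S. Ghosh, C. Tomlin. Bridging Hamilton-Jacobi safety analysis and reinforcement learning. ICRA, 2019.

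[3] D. Yu, H. Ma, S. Li, J. Chen. Reachability constrained reinforcement learning. ICML, 2022.

[4] M. Ganai, Z. Gong, C. Yu, S. Herbert, S. Gao. Iterative reachability estimation for safe reinforcement learning. NeurIPS, 2023.

[5] M. Haviv. On constrained Markov decision processes. *Operations Research Letters*, 1996.

[6] J. Lee, S. Sedwards, K. Czarnecki. Recursive constraints to prevent instability in constrained reinforcement learning. arXiv, 2022.

[7] H. Ma et al. Feasible actor-critic: constrained reinforcement learning for ensuring statewise safety. arXiv, 2021.

[8] R. Chen, G. Blankenship. Dynamic programming equations for discounted constrained stochastic control. *IEEE Transactions on Automatic Control*, 2004.

[9] E. Hamel-De le Court, F. Belardinelli, A. Goodall. Probabilistic shielding for safe reinforcement learning. arXiv:2503.07671.

[10] J. Brahmanage, A. Kumar. Beyond hard constraints: budget-conditioned reachability for safe offline reinforcement learning. arXiv:2603.22292.

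[11] H. Zhang, Y. Cheng, V. Conitzer. Efficient algorithms for planning with participation constraints. EC, 2022.

[12] M. Harris, B. Holmström. A theory of wage dynamics. *Review of Economic Studies*, 1982.

[13] J. Thomas, T. Worrall. Self-enforcing wage contracts. *Review of Economic Studies*, 1988.

[14] A. Marcet, R. Marimon. Recursive contracts. *Econometrica*, 2019.

[15] P. Varaiya, J. Walrand, C. Buyukkoc. Extensions of the multiarmed bandit problem: the discounted case. *IEEE Transactions on Automatic Control*, 1985.

[16] A. Abate, M. Prandini, J. Lygeros, S. Sastry. Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems. *Automatica*, 2008.

[17] A. Castellano, H. Min, J. Bazerque, E. Mallada. Learning to act safely with limited exposure and almost sure certainty. arXiv:2105.08748.

[18] N. Rao, R. Jayanth, B. Eysenbach, J. Fisac. A unified Bellman operator for safety-critical reinforcement learning. arXiv:2610.12420.

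[19] C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. COLT, 2023.

[20] Y. Jin, V. Muthukumar, A. Sidford. The complexity of infinite-horizon general-sum stochastic games. ITCS, 2023.

[21] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. FOCS, 2022.

[22] D. Bertsekas, J. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 1991.

[23] G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.

[24] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[25] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

[26] M. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

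[27] M. Dyer, A. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 1988.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $V^\pi,V_c^\pi$ | reward and cost values in the original MDP |
| $R^\sigma,C^\sigma$ | reward and cost values in a stopped model |
| $R_k,C_k$ | values of $\pi_k$ in the stopped model of stage $k$ |
| $\theta,\rho$ | risk thresholds and frozen rewards |
| $\mathrm{rk},\Lambda$ | rank and index of a state |

## Appendix B: Proofs

### B.1 Proof of Theorem 1

A Pure-Circuit instance has nodes, each of which is the output of exactly one gate. The task is to assign each node a value in $\{0,1,\bot\}$ so that:

- a NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1;
- a PURIFY gate has at least one of its two outputs in $\{0,1\}$, and copies its input to both outputs if that input is in $\{0,1\}$.

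This problem is PPAD-complete [21].

**Step 1 (constants).** Put $w=(\alpha,-\beta)$. By continuity we may take $p_1,p_2$ rational. Fix a rational
$$
0<\kappa<\min\{1/100,\ p_1,\ p_2,\ \gamma-p_1,\ \gamma-p_2\}.
$$
Choose a rational basis $e_1,e_2$ of $\mathbb R^2$ such that
$$
|\langle w(p),e_l\rangle-\mathbf 1_{i=l}|<\kappa^2\qquad(i,l\in\{1,2\})\tag{1}
$$
for all $p$ in a neighborhood of $p_i$. Put $z_i=(1/2,p_i)$. A small rational constant $\zeta>0$ is chosen below.

**Step 2 (a threshold gadget).** Each decision state $s$ has a type $i\in\{1,2\}$, a bias $b_s\in[-1,1]$, a sign $\xi_s=\pm1$, and one or two input states of the other type $j$. We specify each action by the pair (reward, probability of moving to the violation state).

- *Stop* has pair $z_i$.
- *Go* has pair $z_i-\kappa z_j+\zeta(\kappa b_se_i+\xi_se_j)$. With probability $\kappa$ it moves to a uniformly chosen input.

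The remaining probability ends the episode, and the violation state has reward zero. For small $\zeta$, rewards lie in $[0,1]$, probabilities are nonnegative, and rows sum to at most $\gamma$. Adding a harmless absorbing state makes this a $\gamma$-discounted MDP.

Let $x_s$ be the probability of Go. Write $(V^\pi,V_c^\pi)(s)=z_i+\zeta u(s)$. The Bellman equations give
$$
u(s)=x_sd(s),\qquad d(s)=\kappa b_se_i+\xi_se_j+\kappa\operatorname{avg}_t u(t),
$$
where $t$ ranges over the inputs. In the basis $(e_1,e_2)$, all coordinates of $u$ and $d$ have absolute value at most $1/(1-\kappa)\le2$. We can thus fix $\zeta$, independently of the circuit, so that (1) holds at $p=\phi^\pi(s)$ for every stationary policy. It then also holds at the optimal REF. Rest points exist by Kakutani's theorem.

Each input $t$ satisfies $|d_i(t)-\xi_t|\le2\kappa$. Setting $m_s=b_s+\operatorname{avg}_t\xi_tx_t$, we get $|d_i(s)-\kappa m_s|\le2\kappa^2$. By (1),
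$$
|\langle w(p),d(s)\rangle-\kappa m_s|\le6\kappa^2 .
$$
The left side of Definition 2 equals $(1-x_s)\zeta\langle w(p),d(s)\rangle$ for Go and $-x_s\zeta\langle w(p),d(s)\rangle$ for Stop. Take $\varepsilon=\zeta\kappa/256$. Since $1/8-6\kappa\ge1/16$, every $\varepsilon$-rest point satisfies
$$
m_s\ge\tfrac18\ \Rightarrow\ x_s\ge\tfrac{15}{16},\qquad m_s\le-\tfrac18\ \Rightarrow\ x_s\le\tfrac1{16}.\tag{2}
$$

**Step 3 (the circuit).** Represent each node $v$ by a type-1 state of sign $+1$. Decode it as 1 if $x_v\ge15/16$, as 0 if $x_v\le1/16$, and as $\bot$ otherwise. Add type-2 states $v^+,v^-$ with input $v$, bias $-1/2$ and signs $+1,-1$. By (2), both copy a Boolean value of $v$.

Give the output of $\mathrm{NOR}(u,v)$ the inputs $u^-,v^-$ and bias $1/4$. If both nodes are 0, then $m\ge3/16$. If either is 1, then $m\le-7/32$. So (2) enforces the gate.

Give the outputs of $\mathrm{PURIFY}(u)$ the input $u^+$ and biases $-1/4$ and $-3/4$. A Boolean input is copied to both. If $x_{u^+}\ge1/2$, the first output is 1, and otherwise the second is 0. Thus every $\varepsilon$-rest point solves the circuit. ∎

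### B.2 Proof of Lemma 1

(a) At each state, optimality of the two policies gives
$$
\mu(C^{\sigma'}-C^\sigma)\le R^{\sigma'}-R^\sigma\le\lambda(C^{\sigma'}-C^\sigma).
$$
Both claims follow.

(b) The optimal value $W_\lambda(s)$ is a maximum of finitely many affine functions of $\lambda$. For small $\eta>0$, every deterministic $(\lambda\pm\eta)$-optimal policy is $\lambda$-optimal, because there are only finitely many such policies. Hence the convex piecewise linear function $G_s(\lambda)=W_\lambda(s)+\lambda\theta(s)$ has right derivative $\theta(s)-C^{\sigma^-_\lambda}(s)$ and left derivative $\theta(s)-C^{\sigma^+_\lambda}(s)$.

So $\lambda\in I$ exactly when all the right derivatives are nonnegative. If $I\ne\emptyset$, each $G_s$ has a least minimizer $\lambda(s)$ on $[0,\infty)$, and $I=[\max_s\lambda(s),\infty)$. If $\lambda^*=\lambda(s)>0$, the left derivative of $G_s$ there is negative. This means $C^{\sigma^+_{\lambda^*}}(s)>\theta(s)$.

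To find $\lambda(s)$, minimize $v(s)+\lambda\theta(s)$ subject to $\lambda\ge0$ and the inequalities $v\ge r-\lambda c+Pv$ for all actions of the stopped model. Then minimize $\lambda$ over the optimal solutions.

(c) Let $g,g'$ be the expected reward-cost vectors collected from $x$ before the first return. The three values at $x$ are $g/e$, $g'/e'$ and
$$
\frac{(1-q)g+qg'}{(1-q)e+qe'}.
$$
This proves the identity at $x$. At any other state, the value is an affine function of the value at $x$, and this function is the same for all three policies. ∎

### B.3 Proof of Theorem 2

**Step 1 (the algorithm is well defined).** Initially $I\ne\emptyset$. Indeed, for large $\lambda$ every deterministic $\lambda$-optimal policy has cost $V_c^*\le\theta$.

Suppose $\lambda_k>0$. By Lemma 1(b), $\sigma^0$ is admissible and $\sigma^n$ is not, so $i$ exists. By Lemma 1(c), the admissible interpolation parameters form a closed interval containing 0 but not 1. At its right endpoint, some constraint that fails for $\sigma^i$ is tight. Hence $f_k$ exists. It is not already frozen, since a frozen state always has cost exactly $\theta$.

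The policy $\pi_k$ uses only $\lambda_k$-optimal actions, so it is $\lambda_k$-optimal. Freezing $f_k$ at its own values preserves the evaluation equations of $\pi_k$ and the Bellman optimality equations for $\lambda_k$. Thus $\pi_k$ remains admissible and $\lambda_k$-optimal in the next stopped model. It follows that $I$ remains nonempty and $\lambda_{k+1}\le\lambda_k$.

If all states are frozen, then $0\in I$. So $K\le n+1$. Every level that is used is the rank of a state, so at most $n$ levels are used.

**Step 2 (safety).** We claim that after a history ending in $s$ at level $k$,
$$
(V^{\pi^*},V_c^{\pi^*})=(R_k(s),C_k(s)).\tag{3}
$$
Use induction on $k$. The ratchet follows $\pi_k$ until it first visits some $f_j$ with $j<k$. Its level then becomes $j$, and by induction its continuation values are $(\rho(f_j),\theta(f_j))$. These are the terminal values of the stopped model, which proves (3). Since $C_k\le\theta$, the ratchet is safe.

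**Step 3 (optimality).** We claim that for every $k$, every $s$ and every policy $\pi$ that is $\theta$-safe from $s$,
$$
V^\pi(s)-\lambda_kV_c^\pi(s)\le R_k(s)-\lambda_kC_k(s).\tag{4}
$$
Again use induction on $k$. First let $s=f_j$ with $j<k$. The induction hypothesis, safety at $s$ and $\lambda_j\ge\lambda_k$ give
$$
\begin{aligned}
V^\pi(s)-\lambda_kV_c^\pi(s)
&=V^\pi(s)-\lambda_jV_c^\pi(s)+(\lambda_j-\lambda_k)V_c^\pi(s)\\
&\le\rho(s)-\lambda_j\theta(s)+(\lambda_j-\lambda_k)\theta(s)\\
&=\rho(s)-\lambda_k\theta(s).
\end{aligned}
$$
This is (4) at frozen states.

For any other $s$, split the trajectory at its first visit to $\{f_1,\dots,f_{k-1}\}$. Conditional on any such history of positive probability, the continuation of $\pi$ is safe. Its scalarized value is therefore at most the terminal payoff of the stopped model. So the left side of (4) is at most the value of some policy in that model. Since $\pi_k$ is $\lambda_k$-optimal there, (4) follows.

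Equations (3) and (4) give (ii), because $\lambda_{k_t}=\max_{u\le t}\Lambda(s_u)$. Taking $k=K$ in (4) gives $\mathrm{OPT}\le R_K$. By (3), the ratchet earns $R_K(s)$ from an unfrozen state and $\rho(s)=R_K(s)$ from a frozen one. This proves (i).

**Step 4 (running time).** Each stage solves $O(n)$ linear programs and linear systems. It remains to show that bit lengths do not compound across stages.

The mixing probability of $\pi_k$ is computed from $\theta$ and from the costs and return probabilities of two deterministic policies in a stopped model. None of these quantities involves $r$ or $\rho$. Its length is therefore bounded by one fixed polynomial in the length of $(P,c,\theta)$.

By (3), $\rho(f_k)$ is a reward value of a transient Markov chain on at most $n^2$ state-level pairs. The entries of this chain have polynomial length, so Cramer's rule bounds the length of $\rho(f_k)$ polynomially. Hence all the linear programs have polynomial size. ∎

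### B.4 Proof of Theorem 3

We use the equivalence of optimization and separation [24, Theorem 6.4.9]. For rational polytopes with a given bound on vertex or facet encoding length, each of these two problems can be solved exactly in polynomial time using an oracle for the other.

**Step 1 (one excursion).** Let the episode end on entering $D$. Let $X(s)$ be the set of expected state-action count vectors of policies that are safe from $s$. This set is convex. If one of two safe policies is drawn at the start, the cost conditional on an observed history is an average of costs that obey the threshold.

For every rational reward, Algorithm 1 maximizes that reward over $X(s)$. By Step 4 of B.3, its possible outputs form a finite set, and their count vectors have polynomial length independently of the reward. Rational directions are dense, so $X(s)$ is the convex hull of these vectors. It therefore has a polynomial-time separation algorithm.

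Any rational $x\in X(s)$ can also be decomposed into ratchets. Run the separation algorithm on $x$ and record the oracle's answers. These answers are equally valid for their own convex hull, so the same run certifies that $x$ lies in that hull. A linear program finds the weights.

**Step 2 (joining excursions).** An excursion is a maximal stretch of the trajectory inside $\mathcal S$. For a safe policy, let $\nu(s)$ be the expected number of excursions starting at $s$, and let $x^s$ be their total expected counts. Let $y\ge0$ be the expected counts on $D$. Conditioning on the history before each excursion gives $x^s\in\nu(s)X(s)$. For $s\in\mathcal S$ and $v\in D$,
$$
\nu(s)=d_0(s)+\sum_{v'\in D,\,a}y(v',a)P(s\mid v',a),
$$
$$
\sum_ay(v,a)=d_0(v)+\sum_{v'\in D,\,a}y(v',a)P(v\mid v',a)+\sum_{s,s',a}x^s(s',a)P(v\mid s',a).
$$

Conversely, take a nonnegative solution with $x^s\in\nu(s)X(s)$. On $D$, choose actions in proportion to $y$. At the start of an excursion from $s$, draw a ratchet from a decomposition of $x^s/\nu(s)$. Where a denominator vanishes, use any action or any safe ratchet. This policy is safe. Its excursion starts and visits to $D$ form a transient Markov chain, whose flow equations have a unique solution. It therefore has exactly the prescribed counts.

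Reward and soft costs are linear in these variables. Each $\nu(s)$ is at most the maximal expected episode length $T$, which is computable by linear programming. The condition on $(x^s,\nu(s))$ is then membership in the convex hull of $0$ and $T\,(X(s)\times\{1\})$, over which we can optimize and hence separate. A final application of [24] solves the whole program. ∎

### B.5 Proof of Theorem 4

The difficulty is that the learned continuation values depend on the samples. We first show that they lie in a small family determined by later layers alone.

**Step 1 (later layers are frozen independently).** Fix a layer, and let $L$ be the union of all later layers. Transitions do not leave $L$, and $\hat\theta$ on $L$ depends only on samples from $L$. For given $\lambda$, the restrictions to $L$ of $\sigma^\pm_\lambda$, of the hybrids and of their values depend only on those samples and on the frozen data in $L$.

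Suppose stage $k$ freezes $f\in L$. Consider one stage of the algorithm on $L$ alone, with the same frozen data.

- It selects the same multiplier. The policy $\sigma^-_{\lambda_k}$ is admissible on $L$. Since $C^{\sigma^i}(f)>\hat\theta(f)$, Lemma 1(a) excludes every smaller multiplier.
- It selects the same hybrids, because all earlier hybrids are admissible and $\sigma^i$ fails at $f$.
- It selects the same mixing probability, because any larger one fails at $f$.

It therefore freezes the same state with the same reward. By induction, the frozen list in $L$ is always a prefix of the list produced by running the algorithm on $L$ alone. There are at most $n+1$ such prefixes.

**Step 2 (a small net).** Fix a prefix. Consider the vectors $z=(R,C)$ on $L$ of all hybrids and of all interpolations between consecutive hybrids, for all $\lambda\ge0$. By (3), they are values of actual policies in the empirical model, so their coordinates lie in $[0,1]$.

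Let $z^\pm_\lambda$ be the vectors of $\sigma^\pm_\lambda$. A vector belonging to $\lambda$ satisfies $z^-_\lambda\le z\le z^+_\lambda$, since $R=W_\lambda+\lambda C$. Lemma 1(a) gives $z^+_\lambda\le z^-_\mu$ for $\mu<\lambda$.

The vectors $z^-_\lambda$ thus form a chain of $\ell_1$-length at most $2n$, which has an $\eta$-net of size $O(n/\eta)$. At most $2n/\eta$ multipliers satisfy $\|z^+_\lambda-z^-_\lambda\|_1>\eta$. By Lemma 1(c), each of them contributes at most $n$ line segments. Every other vector is within $\eta$ of the chain.

Taking all prefixes, we obtain a $2\eta$-net in the maximum norm of size $O(n^3/\eta^2)$. It depends only on samples from $L$, and it covers the restrictions to $L$ of all learned vectors $\hat R_k,\hat C_k$.

**Step 3 (concentration).** The samples at a pair $(s,a)$ are independent of the net for the layers after $s$. Apply Bernstein's inequality and the empirical Bernstein inequality [25] to that net with $\eta=1/N$, and take a union bound. Give the end of the episode value zero. Moving a vector by $2\eta$ changes its means and standard deviations by at most $2\eta$.

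Thus, with probability at least $1-\delta$, at every $(s,a)$,
$$
|(\hat P-P)U|\le\sqrt{b\min\{\operatorname{Var}_PU,\operatorname{Var}_{\hat P}U\}}+b,\qquad b=O\Big(\frac{\log(2n|\mathcal A|N/\delta)}N\Big),\tag{5}
$$
for all $U\in\{\hat R_k,\hat C_k\}_k$. We include in the union bound the true vectors $R_k,C_k,V_c^*$, which are fixed, and $\hat V_c^*$, whose restriction to $L$ depends only on samples from $L$. For large $C_0$ we have $bH\le\varepsilon^2/144$.

**Step 4 (simulation).** We use a total-variance argument in the manner of [26]. Let $\{P_1,P_2\}=\{P,\hat P\}$ and $g\in\{r,c\}$. Take a ratchet whose continuation vectors for $g$ under $P_1$ satisfy (5). Run it under $P_2$ from any state and level.

Let $u_t$ be its $P_1$-value at time $t$, and let $U_t$ be its continuation vector. At $(s_t,a_t)$, put
$$
q_t=g_t+P_1U_t,\qquad m_t=P_2U_t,\qquad e_t=|(P_1-P_2)U_t|.
$$
By telescoping, the values under the two kernels differ by at most $E=\mathbb E\sum_te_t$. Also $u_t$ is the average of $q_t$ over the action, and $q_t,m_t\in[0,1]$. Telescoping and Jensen's inequality give
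$$
\mathbb E\sum_t\operatorname{Var}_{P_2}U_t=\mathbb E\sum_t(u_{t+1}^2-m_t^2)\le\mathbb E\sum_t(q_t^2-m_t^2)\le2\,\mathbb E\sum_t(g_t+e_t)\le2+2E .
$$
By (5) and Cauchy–Schwarz, $E\le\sqrt{bH(2+2E)}+bH$. Since $bH\le1/144$, this forces $E\le1$, and then $E\le3\sqrt{bH}\le\varepsilon/4$.

**Step 5 (conclusion).** Apply Step 4 to a safest stationary policy of each model. This gives $\|\hat V_c^*-V_c^*\|_\infty\le\varepsilon/4$, and hence
$$
\theta+\varepsilon/4\le\hat\theta\le\theta+3\varepsilon/4 .
$$
By Step 4, the true optimal ratchet is $\hat\theta$-safe in the empirical model and has empirical value at least $\mathrm{OPT}-\varepsilon/4$. By Theorem 2, the learned ratchet does at least as well there. Applying Step 4 to the learned ratchet gives true value at least $\mathrm{OPT}-\varepsilon/2$. Its true cost at every state and level is at most $\hat\theta+\varepsilon/4\le\theta+\varepsilon$. ∎

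### B.6 Proof of Proposition 1

Let $m=n-3$ and $q_i=i/(2m)$ for $0\le i\le m$. The states are $t_0,\dots,t_m$, a state $u$ and a violation state. The initial state is uniform over the $t_i$.

At $u$, action $a_i$ pays $q_i-q_i^2$, violates with probability $q_i$, and otherwise ends the episode. State $t_i$ pays nothing, violates with probability $(1/2-q_i)/(1-q_i)$, and otherwise moves to $u$.

Safety at $t_i$ holds exactly when the expected violation probability of the action then used at $u$ is at most $q_i$. The function $q-q^2$ is strictly increasing and strictly concave on $[0,1/2]$. So an optimal policy must play $a_i$ with certainty after $t_i$, which requires $m+1=n-2$ memory states. A stationary policy that is safe at $t_0$ must always play $a_0$, and earns zero. ∎

### B.7 Proof of Proposition 2

Let $b_1,\dots,b_m,B$ be positive integers, and let $X$ be the sum of a uniformly random subset of the $b_i$. Computing $\Pr(X>B)$ amounts to counting knapsack solutions, which is #P-hard (see [27]). This probability equals $\mathbb E(X-B)_+-\mathbb E(X-B-1)_+$. It therefore suffices to build an MDP with optimum $\mathbb E(X-B)_+$.

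**Construction.** Layer $i\le m$ has two states $(i,d)$, with $d\in\{1,1+b_i\}$. Starting from an initial state with zero payoffs, each step enters a uniformly random state of the next layer. Let $j=j(i)$ alternate between 1 and 2, and let $j'$ be the other index.

At $(i,d)$, action $\xi=\pm1$ has $r=\xi d$, $c^j=\xi$ and $c^{j'}=-\xi$. The constraint there is $V_{c^j}\le0$. After layer $m$ comes a final state. One of its actions has zero payoffs. The other has $r=-(B+m)$ and $c^{j(m)}=-1$, with the other cost zero. All remaining thresholds are too large to bind.

**Value.** For $\lambda\in\mathbb R^2$, let $W_s(\lambda)$ be the maximum of $V-\lambda_1V_{c^1}-\lambda_2V_{c^2}$ over policies safe from $s$. With $d_l$ the random value in layer $l$, define the 1-Lipschitz function
$$
f_i(x)=\mathbb E(x+d_{i+1}+\dots+d_m-B-m)_+ .
$$
We show by backward induction that safe policies exist and that
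$$
W_{(i,d)}(\lambda)=f_i(\lambda_{j'}+d)\quad\text{whenever }\lambda_j\le\lambda_{j'}+1.\tag{6}
$$

Let $N_i$ be the average of $W$ over the next layer. Then $N_i(\lambda)=f_i(\lambda_j)$ whenever $\lambda_{j'}\le\lambda_j+1$. This holds directly for $i=m$ and by induction otherwise.

If the constraint at $(i,d)$ itself is dropped, the attainable value triples form a polytope, and the maximum becomes
$$
U(\lambda)=|d+\lambda_{j'}-\lambda_j|+N_i(\lambda).
$$
By linear programming duality, $W_{(i,d)}(\lambda)$ is the infimum of $U$ as its $j$th argument ranges over $x\ge\lambda_j$. This infimum is finite exactly when the constraint can be met.

Put $x_0=\lambda_{j'}+d$, so that $x_0\ge\lambda_j$. Near $x_0$, the function being minimized equals $|x-x_0|+f_i(x)$. It has a local minimum at $x_0$, which is global by convexity. This proves (6).

At $\lambda=0$, the optimum from the initial state is $\mathbb Ef_1(d_1)=\mathbb E(X-B)_+$. All trajectories have the same length, so shifting and scaling payoffs and thresholds places the rewards and both costs in $[0,1]$. ∎
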